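# Provable Benefits of Task Heterogeneity in Non-Markovian RL: Two Episodes per Task Replace Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for multi-task reinforcement learning (RL) with predictive state representations (PSRs) assume that each task is well-conditioned with respect to known core tests. Every task is then learnable alone, and differences between tasks count only as a cost. We show that these differences can replace the observability assumption. We consider tasks obtained by perturbing the operators of an unknown base PSR, independently across steps. The perturbations are never observed and their law is unknown. If they are small and move the mean state in every relevant direction, then two episodes from each of polynomially many tasks suffice to learn the base under all policies. No core tests are needed. The result covers every tabular partially observable MDP (POMDP), with any emissions, under a small random drift of its transitions.

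The benefit is exponential. We give a family that is polynomially learnable in this way, although each of its $N$ source tasks needs $2^{\Omega(H/\log N)}$ episodes alone, and one episode per task requires $\Omega(2^H)$ tasks. We also show that the restriction on perturbation size cannot be dropped. Finally, for smaller perturbations, the upstream output yields a fixed list of policies from which a new task can be learned to any accuracy with polynomially many episodes.

## 1 Introduction

Multi-task RL solves related decision problems together in order to spend fewer episodes on each. Huang et al. (2023) studied it for non-Markovian processes and bounded the sample complexity by the bracketing number of the joint model class. In one of their examples, each task is a shared base PSR plus a perturbation at every step, taken from a finite set $\boldsymbol\Delta$. The perturbations add $HN\log|\boldsymbol\Delta|$ to the log bracketing number, so the bound is best for identical tasks.

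That analysis requires every task to be well-conditioned with respect to known core tests. Without such a condition, a POMDP can hide a combination lock that takes exponentially many episodes to open, and identical copies of it do not help. This suggests the following question.

> *Can the differences between tasks make a family learnable when none of the given tasks is learnable on its own?*

A lock shows why they might. Suppose a task occasionally pushes the hidden state onto the rewarding path at step $h$. Its return then depends on whether the actions after step $h$ are correct, whatever happened earlier. Such pushes may be rare in any one task, and they may cancel in the average over tasks. They do not cancel in the covariance across tasks, which two episodes per task can measure.

There are two obstacles to a general result. First, *the covariance mixes the effects of all steps and of their interactions*, and the agent cannot tell which perturbation caused what. Second, *policies and tests depend on the whole history*. There are far too many to measure, and errors must not multiply as the agent works backward through the horizon.

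Our contributions are as follows.

1. We introduce a diversity condition on the mean state across tasks. It concerns only uniformly random actions and places no requirement on what the observations reveal.
2. We give an upstream algorithm, PAIR-PSR, that learns the base from two episodes per task (Theorem 1). The number of tasks is polynomial when the total perturbation variance is polynomially small, and quasi-polynomial when it is at most polylogarithmic.
3. We prove three lower bounds (Theorem 2). They cover learning any one source task alone, learning from one episode per task, and learning under large perturbations.
4. We give a downstream algorithm that learns a new task non-adaptively, including to accuracy far below its distance from the base (Theorem 3).

To our knowledge, this is the first result in which unobserved variation between tasks makes POMDPs with arbitrary emissions polynomially learnable. The results concern sample complexity only, and we have not optimized the exponents.

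## 2 Related Work

**Multi-task RL and task diversity.** The closest work is Huang et al. (2023), from which we take the perturbed model and the upstream/downstream formulation. They allow arbitrary fixed tasks and obtain much better rates when each is well-conditioned. We assume random tasks and remove well-conditioning.

Xu et al. (2024) show that diverse tasks make myopic exploration efficient in MDPs, where each task can already be learned by strategic exploration. Our separation holds against all algorithms. Chen et al. (2022a) analyze domain randomization over a known family of MDPs. Our diversity condition resembles those in representation learning (Tripuraneni et al., 2020). Estimating second moments from two samples per task is an established device (Kong et al., 2020).

**Single-task RL with PSRs and POMDPs.** General POMDPs need exponentially many episodes (Krishnamurthy et al., 2016). Polynomial bounds are known under revealing, regularity or stability conditions (Liu et al., 2022; Zhan et al., 2022; Chen et al., 2022b). Other results strengthen the feedback, through latent states in hindsight (Lee et al., 2023), repeated observations of one state (Guo et al., 2023), or conditional samples (Kakade et al., 2023). Our agent sees only ordinary episodes. Smoothed analysis, such as that of Bhaskara et al. (2019) for hidden Markov models, shows that a single perturbed instance is easy. In our setting the individual perturbed instances can remain hard.

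**Techniques.** Closing a set of suffix tests under counterexamples goes back to automata learning (Angluin, 1987; Beimel et al., 2000). Backward error propagation from a dominating state distribution appears in Bagnell et al. (2003). We also use the Hoeffding decomposition (Efron and Stein, 1981), eluder-type counting (Russo and Van Roy, 2013), and a log-determinant bound with a spectral tail (Vakili et al., 2021). We prove the forms that we need.

## 3 Preliminaries

**Notations.** We write $[H]=\{1,\dots,H\}$ and $\mathtt D_{\mathtt{TV}}(\mathbb P,\mathbb Q)=\sum_x|\mathbb P(x)-\mathbb Q(x)|$. The symbol $\preceq$ denotes the semidefinite order, and $\tilde O$ hides logarithmic factors.

### 3.1 The non-Markovian decision making problem

The observation space $\mathcal O$ and action space $\mathcal A$ are finite, and an episode has $H$ steps. We write $x=(o,a)$ for one step, $\mathcal H_h=(\mathcal O\times\mathcal A)^h$ for histories, and $\Omega_h=(\mathcal O\times\mathcal A)^{H-h}$ for futures.

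A decision process is described by $\mathbb P(\tau)$, the probability of the observations in $\tau$ given its actions. For a history-dependent policy $\pi$, let $\pi(\tau)$ be the probability of the actions given the observations, and let $\mathbb P^\pi(\tau)=\mathbb P(\tau)\pi(\tau)$. For $x=(o,a)$ we abbreviate $\pi(a\mid\tau,o)$ as $\pi(x\mid\tau)$. Rewards are known functions of the trajectory with values in $[0,1]$.

### 3.2 Populations of perturbed PSRs

For operators $\mathbf M(o,a)$ between two normed spaces, let
$$\|\mathbf M\|_{\rm op}=\sup_{\|y\|\le1}\sum_o\max_a\|\mathbf M(o,a)y\|.$$

**Definition 1 (Population).** A population $\mathcal P$ consists of normed spaces $\mathbb R^{d_0},\dots,\mathbb R^{d_H}$, vectors $\psi_0$ and $\phi_0,\dots,\phi_H$, base operators $\mathbf M^{\rm b}_h(o,a)$, and independent, finitely supported, mean-zero random perturbations $\Delta_1,\dots,\Delta_H$. A task is a draw of $\Delta=(\Delta_h)_h$. With $\mathbf M_h=\mathbf M_h^{\rm b}+\Delta_h$, set
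$$\psi_\Delta(\tau_h)=\mathbf M_h(x_h)\cdots\mathbf M_1(x_1)\psi_0,\qquad \mathbb P_\Delta(\tau_h)=\phi_h^\top\psi_\Delta(\tau_h).$$
We require every $\mathbb P_\Delta$ to be a decision process. We also require $\|\psi_0\|\le1$, $|\phi_H^\top y|\le\|y\|$ for all $y$, and $\|\mathbf M_h^{\rm b}\|_{\rm op}\le1$.

The last three requirements fix the units in which perturbations are measured. For POMDPs they hold with the $\ell_1$ norm, $\phi_h=\mathbf 1$ and $\mathbf M_h(o,a)=\mathbb T_{h,a}\,{\rm diag}(\mathbb O_h(o\mid\cdot))$.

By independence, the base operators define the process $\mathbb P_{\rm b}=\mathbb E\,\mathbb P_\Delta$. An optimal policy for the base therefore maximizes the expected reward of the first episode in a new task.

### 3.3 Diversity and size of perturbations

Define the mean state of a task under uniform actions, and its second moment across tasks, by
$$\mu_h=\sum_{\tau\in\mathcal H_h}|\mathcal A|^{-h}\psi_\Delta(\tau),\qquad \Sigma_h=\mathbb E[\mu_h\mu_h^\top].$$

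**Assumption 1 (Admissibility).** There are known $\kappa\in(0,1]$, $v\ge0$ and $p\ge1$ such that:

- **Diversity.** For every $h$, every task, and every $\tau\in\mathcal H_h$ with $\mathbb P_\Delta(\tau)>0$, the state $\bar\psi=\psi_\Delta(\tau)/\mathbb P_\Delta(\tau)$ satisfies $\bar\psi\bar\psi^\top\preceq\kappa^{-2}\Sigma_h$.
- **Size.** $\sum_h\mathbb E\|\Delta_h\|_{\rm op}^2\le v$.
- **Dimension.** The support of each $\Delta_h$ spans a space of dimension at most $p$.

We call such a population *admissible* and write $\Lambda=1+Hp$. In a POMDP, $\mu_h$ is the task's latent state distribution, and diversity holds if $\lambda_{\min}(\Sigma_h)\ge\kappa^2$ for $h\ge1$. Under uniform actions, this distribution does not depend on the emissions.

### 3.4 Upstream and downstream learning

In **upstream learning**, the agent draws independent tasks from an unknown admissible population $\mathcal P^*$ and plays two episodes in each. Its policies may depend on all earlier data. Its goal is to learn $\mathbb P_{\rm b}$ under every policy. In **downstream learning**, it receives a new draw $\Delta$ and must learn $\mathbb P_\Delta$.

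## 4 Upstream Learning over Heterogeneous PSRs

A **probe** at level $h\in\{0,\dots,H\}$ consists of a policy $\pi$ for steps $h+1,\dots,H$, which ignores the first $h$ steps, and a function $f:\Omega_h\to[-1,1]$. We identify it with the vector $q(\omega)=\pi(\omega)f(\omega)$. To *run* the probe, play uniformly for $h$ steps, follow $\pi$, and return $f(\omega)$.

For $w,w'\in\mathbb R^{\Omega_h}$, define
$$X(w)=\sum_{\tau\in\mathcal H_h}\sum_{\omega\in\Omega_h}|\mathcal A|^{-h}\,\mathbb P_\Delta(\tau,\omega)\,w(\omega),\qquad\langle w,w'\rangle_{\mathcal P}=\mathbb E[X(w)X(w')].$$
Let $\|\cdot\|_{\mathcal P}$ be the associated seminorm. A subscript $*$ refers to $\mathcal P^*$.

For a probe $q$, the random variable $X(q)\in[-1,1]$ is its mean return in task $\Delta$. Running $q$ and $q'$ in the same task and multiplying the returns gives an unbiased estimate of $\langle q,q'\rangle_*$.

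We use two operations on probes.

- For $w$ at level $h+1$, its *extension* $[x]w$ at level $h$ is the vector $(x',\omega)\mapsto\mathbf 1\{x'=x\}w(\omega)$. An extension of a probe is a probe.
- For a level-0 probe $q=(\pi,f)$ and $\tau\in\mathcal H_h$, its *continuation* $q_\tau$ is the level-$h$ probe that acts and scores as though $\tau$ had occurred.

These satisfy
$$q(\tau,\omega)=\pi(\tau)q_\tau(\omega),\qquad q_\tau=\sum_x\pi(x\mid\tau)\,[x]q_{\tau x}.\tag{1}$$

### 4.1 Algorithm: Paired Episodes for PSRs (PAIR-PSR)

Fix $\epsilon,\delta\in(0,1)$. Let $\eta=\epsilon\kappa^2/(32H)$, and let $k$ be the least nonnegative integer such that
$$\sum_{j>k}v^j/j!\le\eta^2/4.\tag{2}$$
Set
$$T=\lceil9\Lambda^k\log(3/\eta)\rceil,\quad J=HT+1,\quad m=\lceil\eta^{-2}\log(2J/\delta)\rceil,\quad n=4mJ(1+|\mathcal O||\mathcal A|),$$
$$\zeta=\frac{\eta^2}{2n(1+|\mathcal O|)^2},\quad n'=Hn^2(1+|\mathcal O||\mathcal A|)^2,\quad L=\lceil2\zeta^{-2}\log(4n'/\delta)\rceil.$$

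**Algorithm 1 (PAIR-PSR).** Initialize $Q_h=\emptyset$ for $h<H$ and $Q_H=\{1\}$. Repeat the following at most $J$ times.

1. For $h<H$, let $R_h=Q_h\cup\{[x]q:x\in\mathcal O\times\mathcal A,\ q\in Q_{h+1}\}$. For every pair $q,q'\in R_h$ not yet measured, estimate $\langle q,q'\rangle_*$ from $L$ fresh tasks.
2. Let $\mathcal B$ be the set of admissible populations that match all estimates to within $\zeta$.
3. Look for $\mathcal P,\mathcal P'\in\mathcal B$ and level-0 probes $q,q'$ with $|\langle q,q'\rangle_{\mathcal P}-\langle q,q'\rangle_{\mathcal P'}|>\epsilon$. If there are none, output any $\widehat{\mathcal P}\in\mathcal B$.
4. Otherwise, consider each of the four pairs in $\{\mathcal P,\mathcal P'\}\times\{q,q'\}$. Simulate $m$ trajectories from that population's base under that probe's policy. For each prefix $\tau$ of a simulated trajectory, take the probe's continuations at $\tau$ and at every $\tau x$. Add those of level $h<H$ to $Q_h$.

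The algorithm fails if $\mathcal B$ is empty or if the loop ends without an output.

**Exploration from the end of the episode** (Step 1). Standard PSR algorithms follow a learned policy and then apply a known core test. PAIR-PSR reverses this order: it plays uniformly and then applies a learned probe. Variation across tasks exposes the probe's behavior on states that uniform actions would rarely reach in the base.

**Simulated histories** (Step 4). A disagreement between two candidates may originate at any step. The simulations locate a continuation that the current probes do not explain. They use no real episodes.

### 4.2 Main Theoretical Result

**Theorem 1.** *Under Assumption 1, PAIR-PSR plays two episodes in each of at most*
$$N=n'L=\tilde O\big(H^5|\mathcal O|^{10}|\mathcal A|^6\Lambda^{4k}\eta^{-12}\big)$$
*tasks. With probability at least $1-\delta$, it outputs an admissible $\widehat{\mathcal P}$ such that*
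$$|\langle q,q'\rangle_{\widehat{\mathcal P}}-\langle q,q'\rangle_*|\le\epsilon\quad\text{for all level-0 probes }q,q'.\tag{3}$$
*In particular, its base satisfies $\max_\pi\mathtt D_{\mathtt{TV}}(\widehat{\mathbb P}^\pi_{\rm b},\mathbb P_{\rm b}^\pi)\le\epsilon$. Moreover:*

*(a) If $v\le\Lambda^{-c}$ for a constant $c\in(0,1]$, then $\Lambda^k\le(8/\eta^2)^{1/c}$. Hence $N$ is polynomial in $H,|\mathcal O|,|\mathcal A|,1/\kappa,1/\epsilon$ and $\log(1/\delta)$.*

*(b) For every $v$, we have $k\le3v+\log(4/\eta^2)+1$. Hence $N$ is quasi-polynomial when $v$ is polylogarithmic.*

**Benefits of task heterogeneity.** The bound involves neither core tests nor a conditioning constant. Planning in $\widehat{\mathbb P}_{\rm b}$ gives an $\epsilon$-optimal policy for the base, for any reward. The accuracy $\epsilon$ may be much smaller than the perturbations.

### 4.3 Important Examples

Start from any POMDP with $S$ states, transitions $\mathbb T_h$ and arbitrary emissions. Let $\sigma\in(0,1]$, and let $\mathbf e_u$ be the point mass at state $u$. The claims below are proved in Appendix D.

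**Example 1 (Random drift).** Each task draws independent uniform states $u_1,\dots,u_H$ and has transitions
$$(1-\sigma)\mathbb T_h(\cdot\mid s,a)+\sigma\mathbf e_{u_h}.$$
This is a perturbed model with $S$ possible perturbations per step. It is admissible with $\kappa^2=\sigma^2/(3S)$, $v=4\sigma^2H$ and $p=S$.

**Example 2 (Independently perturbed rows).** Use instead an independent uniform state $u_h(s,a)$ for each $(h,s,a)$. The population is admissible with $\kappa^2=\sigma^2/(3S^2|\mathcal A|)$, $v=4\sigma^2H$ and $p=S^2|\mathcal A|$.

In both examples, if $\sigma\le\frac12H^{-1/2}\Lambda^{-c/2}$, the number of tasks is polynomial in $S,H,|\mathcal O|,|\mathcal A|,1/\sigma$ and $1/\epsilon$. By coupling, the base is within total variation $2\sigma H$ of the original POMDP. Thus every POMDP can be learned from polynomially many slightly perturbed copies of itself.

### 4.4 Lower Bounds

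The families below have binary actions and observations. They are indexed by a uniformly random key in $\{0,1\}^{H-1}$. An algorithm *solves* a process if it returns a $1/16$-optimal policy for it with probability at least $1/2$.

**Theorem 2.** *Let $H\ge2$ and $0<\sigma\le1/(4H)$. There is a family of instances of Example 1, with $S=2H$, for which the following hold.*

*(i) **Every source task is hard alone.** Draw $N$ tasks and let $\ell=\lceil\log_2(N/\delta)\rceil$. With probability at least $1-\delta$ over their drift states, solving any one of them from its own episodes requires at least $\frac14\,2^{(H-1)/(\ell+1)}-1$ episodes. This holds even if its drift states are revealed.*

*(ii) **One episode per task is not enough.** Solving the base with one episode per task requires at least $2^{H-3}-1$ tasks.*

*There is also a family of admissible two-state POMDP populations, with $\kappa^2=\sigma^2/6$, $p=2$ and $v=4H$, for which the following holds.*

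*(iii) **Large perturbations hide the base.** Solving the base with at most $K$ episodes per task requires at least $2^{-K}(2^{H-3}-1)$ tasks.*

For $\sigma=1/(4H^3)$, the first family has $v\le\Lambda^{-2}$. Theorem 1 therefore solves its base with $\mathrm{poly}(H)$ tasks, each of which would need $2^{\Omega(H/\log H)}$ episodes alone. Part (iii) shows that the exponential dependence on $v$ in Theorem 1(b) is unavoidable, even with $H/2$ episodes per task.

## 5 Downstream Learning for PSRs

Guarantee (3) describes how tasks vary as well as their mean. We use it to choose a few probes that nearly determine a new task. For a probe $q$ and a finite set $Q$ of probes of the same level, define
$${\rm gap}_{\mathcal P}(q;Q)=\min_{\|\alpha\|_2\le1}\Big\|q-\sum_{q'\in Q}\alpha_{q'}q'\Big\|_{\mathcal P}.$$

Given $\epsilon\in(0,1)$, let $k_0$ be the least nonnegative integer such that
$$\sum_{j>k_0}\frac{(v\Lambda)^{j/2}}{\sqrt{j!}}\le\frac1y,\qquad\text{where }y=\frac{800}{\epsilon^2}+k_0\log\Lambda.\tag{4}$$
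Set $\eta_0=2\Lambda^{-k_0/2}/y$, $T_0=9\Lambda^{k_0}\log(3/\eta_0)$ and $\epsilon_0=\eta_0^2/(4T_0)$.

**Algorithm 2 (Downstream learning).** The input is the upstream estimate $\widehat{\mathcal P}$.

1. Start from $Q=\emptyset$. While some level-0 probe has ${\rm gap}_{\widehat{\mathcal P}}(q;Q)>\eta_0$, add it to $Q$. At the end, let $\alpha(q)$ attain the gap of each probe $q$.
2. Run each probe in $Q$ for $\lceil16T_0/\epsilon^2\rceil$ episodes in the new task. Let $\hat x$ be the vector of average returns.
3. Output a decision process $\bar{\mathbb P}$ minimizing $\sup_q|\sum_\tau\bar{\mathbb P}(\tau)q(\tau)-\alpha(q)^\top\hat x|$.

### 5.1 Theoretical Guarantee for Downstream Learning

**Theorem 3.** *Suppose $\widehat{\mathcal P}$ is admissible and satisfies (3) with accuracy $\epsilon_0$. For a new task $\Delta$ drawn from $\mathcal P^*$, Algorithm 2 uses $\tilde O(\Lambda^{2k_0}/\epsilon^2)$ episodes and achieves*
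$$\mathbb E\max_\pi\mathtt D_{\mathtt{TV}}(\bar{\mathbb P}^\pi,\mathbb P^\pi_\Delta)\le\epsilon.$$
*If $v\le\Lambda^{-1-c}$ for a constant $c\in(0,1]$, then $\Lambda^{k_0}\le(61/(c\epsilon))^{4/c}$, so both the upstream and downstream costs are polynomial. In general, $k_0=O(v\Lambda+\log(\Lambda/\epsilon))$.*

**Benefits of downstream transfer.** All downstream policies are chosen before the new task is seen. The theorem also gives an average-suboptimality guarantee of the kind studied by Huang et al. (2023). Suppose the upstream phase needs $N_1$ tasks and at least $N_1/\epsilon$ are available. Apply Algorithm 2 to each remaining task and plan in its output. The expected suboptimality, averaged over all tasks, is then at most $2\epsilon+\delta$. This applies at polynomial cost to the first family of Theorem 2 with $\sigma=1/(4H^3)$.

## 6 Conclusion

Small independent differences between tasks can replace observability in learning POMDPs and PSRs. A second episode per task exposes those differences, and it can reduce the sample complexity from exponential to polynomial.

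Three questions remain open. We do not know whether polynomially many tasks suffice when $v$ is a constant. We do not know whether polynomially many episodes per task remove the restriction on $v$. We also have no efficient implementation of the search in Algorithm 1.

## References

- D. Angluin (1987). Learning regular sets from queries and counterexamples. *Information and Computation*.
- J. A. Bagnell, S. Kakade, A. Ng, J. Schneider (2003). Policy search by dynamic programming. *NeurIPS*.
- A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio (2000). Learning functions represented as multiplicity automata. *JACM*.
- A. Bhaskara, A. Chen, A. Perreault, A. Vijayaraghavan (2019). Smoothed analysis in unsupervised learning via decoupling. *FOCS*.
- X. Chen, J. Hu, C. Jin, L. Li, L. Wang (2022a). Understanding domain randomization for sim-to-real transfer. arXiv:2110.03239.
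- F. Chen, Y. Bai, S. Mei (2022b). Partially observable RL with B-stability. arXiv:2209.14990.
- B. Efron, C. Stein (1981). The jackknife estimate of variance. *Annals of Statistics*.
- J. Guo, M. Chen, H. Wang, C. Xiong, M. Wang, Y. Bai (2023). Sample-efficient learning of POMDPs with multiple observations in hindsight. arXiv:2307.02884.
- R. Huang, Y. Cheng, J. Yang, V. Tan, Y. Liang (2023). Provable benefits of multi-task RL under non-Markovian decision making processes. arXiv:2310.13550.
- S. Kakade, A. Krishnamurthy, G. Mahajan, C. Zhang (2023). Learning hidden Markov models using conditional samples. *COLT*.
- W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh (2020). Meta-learning for mixed linear regression. *ICML*.
- A. Krishnamurthy, A. Agarwal, J. Langford (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
- J. Lee, A. Agarwal, C. Dann, T. Zhang (2023). Learning in POMDPs is sample-efficient with hindsight observability. arXiv:2301.13857.
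- Q. Liu, A. Chung, C. Szepesvári, C. Jin (2022). When is partially observable reinforcement learning not scary? arXiv:2204.08967.
- D. Russo, B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- N. Tripuraneni, M. Jordan, C. Jin (2020). On the theory of transfer learning: the importance of task diversity. *NeurIPS*.
- S. Vakili, K. Khezeli, V. Picheny (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- Z. Xu, Z. Xu, R. Jiang, P. Stone, A. Tewari (2024). Sample efficient myopic exploration through multitask reinforcement learning with diverse tasks. arXiv:2403.01636.
- W. Zhan, M. Uehara, W. Sun, J. Lee (2022). PAC reinforcement learning for predictive state representations. arXiv:2207.05738.

# Supplementary Materials

## A Properties of Populations

Throughout this section, $\mathcal P$ is any admissible population. The first lemma says that a linear relation among futures that holds after uniform actions, across tasks, also holds after any other policy.

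**Lemma 1 (Domination).** *Let $\pi$ be a policy for the first $h$ steps, and let $w_\tau\in\mathbb R^{\Omega_h}$ be fixed vectors indexed by $\tau\in\mathcal H_h$. Then*
$$\mathbb E\Big(\sum_{\tau,\omega}\pi(\tau)\mathbb P_\Delta(\tau,\omega)w_\tau(\omega)\Big)^2\le\kappa^{-2}\sum_\tau\mathbb P_{\rm b}^\pi(\tau)\|w_\tau\|_{\mathcal P}^2.$$

*Proof.* Let $\mathbf m(w)^\top=\sum_\omega w(\omega)\phi_H^\top\mathbf M_H(x_H)\cdots\mathbf M_{h+1}(x_{h+1})$. This vector depends only on $\Delta_{h+1},\dots,\Delta_H$, whereas $\mu_h$ and $\mathbb P_\Delta(\tau)$ depend only on $\Delta_1,\dots,\Delta_h$. Since $X(w)=\mathbf m(w)^\top\mu_h$, independence gives
$$\|w\|_{\mathcal P}^2=\mathbb E[\mathbf m(w)^\top\Sigma_h\mathbf m(w)].$$

Histories of probability zero contribute nothing to the sum in the statement. That sum therefore equals $\sum_\tau\mathbb P_\Delta^\pi(\tau)\,\mathbf m(w_\tau)^\top\bar\psi_\Delta(\tau)$. By Jensen's inequality and diversity, its square is at most
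$$\kappa^{-2}\sum_\tau\mathbb P^\pi_\Delta(\tau)\,\mathbf m(w_\tau)^\top\Sigma_h\mathbf m(w_\tau).$$
Take expectations and use independence again. ∎

The next lemma shows that the mean returns of all probes lie near one low-dimensional space.

**Lemma 2 (Expansion in the perturbations).** *There are mutually orthogonal subspaces $V_0,\dots,V_H$ of $L^2(\Delta)$, with $\dim V_j\le(Hp)^j/j!$, such that every probe satisfies*
$$X(q)=\sum_jX^{(j)}(q),\qquad X^{(j)}(q)\in V_j,\qquad\mathbb E[X^{(j)}(q)^2]\le v^j/j!.$$
*Moreover, $\dim(V_0\oplus\dots\oplus V_k)\le\Lambda^k$, with $V_j=\{0\}$ for $j>H$.*

*Proof.* Prepending uniform actions turns any probe into a level-0 probe with the same $X$. So let $q=(\pi,f)$ have level 0.

Expanding the product of the operators $\mathbf M_h^{\rm b}+\Delta_h$ gives $X(q)=\sum_{I\subseteq[H]}X_I$, where $X_I$ uses $\Delta_h$ exactly at the steps in $I$. Write each $\Delta_h$ in a basis of the span of its support. Then $X_I$ is a linear combination of at most $p^{|I|}$ products, each containing one coordinate of $\Delta_h$ for every $h\in I$. Products for different sets $I$ are orthogonal, because the $\Delta_h$ are independent and centered.

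Let $V_j$ be the span of the products with $|I|=j$. Its dimension is at most $\binom Hjp^j\le(Hp)^j/j!$. Summing over $j\le k$ gives at most $\sum_j\binom kj(Hp)^j=\Lambda^k$.

For any operators $\mathbf N$ and vector $y$, we have $\sum_x\pi(x\mid\tau)\|\mathbf N(x)y\|\le\|\mathbf N\|_{\rm op}\|y\|$. Applying this at every step gives $|X_I|\le\prod_{h\in I}\|\Delta_h\|_{\rm op}$. Hence
$$\mathbb E[X^{(j)}(q)^2]\le\sum_{|I|=j}\prod_{h\in I}\mathbb E\|\Delta_h\|_{\rm op}^2\le v^j/j!.\qquad∎$$

**Lemma 3 (Few unexplained probes).** *Let $\eta\in(0,1]$ and $k$ satisfy (2). Suppose probes $q_1,\dots,q_t$ of one level satisfy ${\rm gap}_{\mathcal P}(q_i;\{q_1,\dots,q_{i-1}\})>\eta$ for all $i$. Then $t\le9\Lambda^k\log(3/\eta)$.*

*Proof.* Let $G$ be their Gram matrix. Then $I+G/\eta^2$ is the Gram matrix of the vectors $(X(q_i)/\eta,\mathbf e_i)$. The squared distance of the $i$-th vector from the span of its predecessors is
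$$1+\min_\alpha\Big\{\eta^{-2}\Big\|q_i-\sum_{j<i}\alpha_jq_j\Big\|^2_{\mathcal P}+\|\alpha\|_2^2\Big\}.$$
This is at least $2$: the first term in braces exceeds $1$ if $\|\alpha\|_2\le1$, and the second does otherwise. Thus $\log\det(I+G/\eta^2)\ge t\log2$.

Put $d=\Lambda^k$. By Lemma 2, $G=G_1+G_2$ with both matrices positive semidefinite, ${\rm rank}\,G_1\le d$, ${\rm tr}\,G_1\le t$ and ${\rm tr}\,G_2\le t\eta^2/4$. Concavity of $\log\det$ gives
$$t\log2\le\log\det(I+G_1/\eta^2)+\frac{{\rm tr}\,G_2}{\eta^2}\le d\log\Big(1+\frac t{d\eta^2}\Big)+\frac t4.$$
For $z=t/d$, this implies
$$0.44z\le\log(1+z)+2\log(1/\eta)\le z/5+0.81+2\log(1/\eta).$$
Hence $z\le9\log(3/\eta)$. ∎

## B Upstream Learning: Proof of Theorem 1

Each iteration adds at most $4m(1+|\mathcal O||\mathcal A|)$ probes to each level. Hence $|Q_h|\le n$ throughout, and at most $n'$ pairs are measured.

Each estimate averages $L$ independent variables in $[-1,1]$, drawn after the pair is chosen. By Hoeffding's inequality and a union bound, all estimates are $\zeta$-accurate with probability at least $1-\delta/2$. In that case $\mathcal P^*\in\mathcal B$ at every iteration.

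Fix an iteration with $\mathcal P^*\in\mathcal B$, and take the sets $Q_h$ as they stand at Step 3. Suppose $w,w'$ are linear combinations of $R_h$ with coefficient vectors $\alpha,\alpha'$. Then every $\mathcal P\in\mathcal B$ satisfies
$$|\langle w,w'\rangle_{\mathcal P}-\langle w,w'\rangle_*|\le2\zeta\|\alpha\|_1\|\alpha'\|_1.\tag{5}$$

For a level-$h$ probe $q$, write ${\rm gap}(q)={\rm gap}_*(q;Q_h)$, which is at most $1$. Let $\mathcal Iq$ be a combination of $Q_h$ that attains this gap. Its coefficients have $\ell_1$ norm at most $\sqrt n$. At level $H$, probes are scalars in $[-1,1]$, so $\mathcal Iq=q$. The map $\mathcal I$ depends on $\mathcal P^*$ and is used only in the analysis.

For a level-0 probe $q$ and a history $\tau$ of length less than $H$, set
$$g(\tau)=\max\big\{{\rm gap}(q_\tau),\ \max_x{\rm gap}(q_{\tau x})\big\}.$$
Call a trajectory *novel* for $q$ if one of its prefixes has $g(\tau)>\eta$.

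**Lemma 4.** *Let $\mathcal P\in\mathcal B$, and let $q=(\pi,f)$ be a level-0 probe. Suppose novel trajectories have probability at most $\eta^2$ under $\pi$ and the base of $\mathcal P$. Then $\|q-\mathcal Iq\|_*\le\eta$ and $\|q-\mathcal Iq\|_{\mathcal P}\le\epsilon/8$.*

*Proof.* Some trajectory is not novel. Its empty prefix gives the first claim.

For $\tau\in\mathcal H_h$ with $h<H$, define the residual
$$\rho_\tau=\sum_x\pi(x\mid\tau)\,[x]\,\mathcal Iq_{\tau x}-\mathcal Iq_\tau.$$

*The residual is small under the truth.* By (1),
$$\rho_\tau=(q_\tau-\mathcal Iq_\tau)-\sum_x\pi(x\mid\tau)\,[x](q_{\tau x}-\mathcal Iq_{\tau x}).$$
Apply Lemma 1 to $\mathcal P^*$ at level $h+1$. Use the policy that plays uniformly for $h$ steps and then plays $\pi(\cdot\mid\tau,o_{h+1})$, with $\tau$ held fixed. This bounds the seminorm of the sum by $g(\tau)/\kappa$. Hence $\|\rho_\tau\|_*\le2g(\tau)/\kappa$.

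*The residual is small under $\mathcal P$.* Since $\sum_x\pi(x\mid\tau)=|\mathcal O|$, the vector $\rho_\tau$ is a combination of $R_h$ whose coefficients have $\ell_1$ norm at most $(1+|\mathcal O|)\sqrt n$. By (5) and the choice of $\zeta$,
$$\|\rho_\tau\|_{\mathcal P}\le\|\rho_\tau\|_*+\eta.$$
Draw $\tau\in\mathcal H_h$ under $\pi$ and the base of $\mathcal P$. Since $g\le1$, the hypothesis gives $\mathbb E_\tau g(\tau)^2\le2\eta^2$. Therefore
$$\big(\mathbb E_\tau\|\rho_\tau\|_{\mathcal P}^2\big)^{1/2}\le2\sqrt2\,\eta/\kappa+\eta\le4\eta/\kappa.\tag{6}$$

*The residuals add over steps.* Define level-0 vectors $W_h$ by $W_h(\tau,\omega)=\pi(\tau)(\mathcal Iq_\tau)(\omega)$ for $\tau\in\mathcal H_h$. Then $W_0=\mathcal Iq$, $W_H=q$, and
$$(W_{h+1}-W_h)(\tau,\omega)=\pi(\tau)\rho_\tau(\omega).$$
Lemma 1, now applied to $\mathcal P$, together with (6) gives $\|W_{h+1}-W_h\|_{\mathcal P}\le4\eta/\kappa^2$. Summing over $h$ yields $\|q-\mathcal Iq\|_{\mathcal P}\le4H\eta/\kappa^2=\epsilon/8$. ∎

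**Proof of Theorem 1.** Suppose the hypothesis of Lemma 4 holds for both $(\mathcal P,q)$ and $(\mathcal P,q')$. Probes have seminorm at most $1$. Replacing $q,q'$ by $\mathcal Iq,\mathcal Iq'$ therefore changes their inner product by at most $3\epsilon/8$ under $\mathcal P$, and by at most $3\eta$ under $\mathcal P^*$. By (5), the two inner products of $\mathcal Iq$ with $\mathcal Iq'$ differ by at most $2\zeta n\le\eta$. Thus
$$|\langle q,q'\rangle_{\mathcal P}-\langle q,q'\rangle_*|\le3\epsilon/8+4\eta\le\epsilon/2.$$

Consequently, if Step 3 finds a disagreement, the hypothesis of Lemma 4 fails for one of the four pairs in Step 4. The $m$ simulations for that pair contain a novel trajectory except with probability $(1-\eta^2)^m\le\delta/(2J)$. A novel trajectory adds, at some level $h<H$, a probe whose true gap from the current $Q_h$ exceeds $\eta$.

Gaps can only increase when probes are removed from $Q_h$. So, choosing one such probe per iteration, the probes chosen at any one level satisfy the hypothesis of Lemma 3. There are therefore at most $HT$ iterations with a disagreement. With probability at least $1-\delta$, the algorithm stops within $J$ iterations with $\mathcal P^*\in\mathcal B$. The stopping rule then gives (3).

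Take $q'$ with test function $f\equiv1$. Then $X(q')=1$ and $\langle q,q'\rangle_*=\sum_\tau\mathbb P_{\rm b}(\tau)q(\tau)$, and likewise for $\widehat{\mathcal P}$. Maximizing (3) over $q$ gives the total variation bound. Substituting the parameters into $n'L$ gives the bound on $N$.

For (a), the claim is immediate if $k=0$. If $k\ge1$, minimality of $k$ and $v\le1$ give
$$\eta^2/4<\sum_{j\ge k}v^j/j!\le2v^k\le2\Lambda^{-ck}.$$
For (b), use $\sum_{j>k}v^j/j!\le e^{-k}\sum_j(ev)^j/j!\le e^{3v-k}$. ∎

## C Downstream Learning: Proof of Theorem 3

By (4),
$$\sum_{j>k_0}\frac{v^j}{j!}\le\Lambda^{-k_0}\sum_{j>k_0}\frac{(v\Lambda)^j}{j!}\le\frac{\Lambda^{-k_0}}{y^2}=\frac{\eta_0^2}4.\tag{7}$$
Lemma 3, applied to $\widehat{\mathcal P}$, shows that Step 1 ends with $Q=\{q_1,\dots,q_t\}$ and $t\le T_0$. This gives the episode count.

For a level-0 probe $q$, let $r_q=q-\sum_i\alpha_i(q)q_i$. The accuracy of $\widehat{\mathcal P}$ gives
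$$\|r_q\|_*^2\le\eta_0^2+\epsilon_0(1+\sqrt{T_0})^2\le2\eta_0^2.$$

We need a bound that holds for all $q$ in the same task. Using Lemma 2 for $\mathcal P^*$, split the expansion at order $k_0$:
$$X(r_q)=X^{\le k_0}(r_q)+X^{>k_0}(q)-\sum_i\alpha_i(q)X^{>k_0}(q_i).$$
If $V\subset L^2$ has dimension $d$, then Cauchy–Schwarz in an orthonormal basis gives
$$\mathbb E\sup\{|Y|:Y\in V,\ \|Y\|_{L^2}\le b\}\le b\sqrt d.\tag{8}$$
We bound the expected supremum over $q$ of each of the three terms.

- By (8), the first contributes at most $\sqrt{2\Lambda^{k_0}}\,\eta_0\le\frac12\sqrt{T_0}\,\eta_0$.
- Applying (8) in each $V_j$, the second contributes at most $\sum_{j>k_0}(v\Lambda)^{j/2}/j!\le1/y$.
- Since $\|\alpha(q)\|_2\le1$, the third is at most $(\sum_iX^{>k_0}(q_i)^2)^{1/2}$. By (7), it contributes at most $\frac12\sqrt{T_0}\,\eta_0$.

The definition of $y$ gives $\log(3/\eta_0)=\log(3y/2)+\frac{k_0}2\log\Lambda\le y$. Hence $T_0\eta_0^2\le36/y$, and
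$$\mathbb E\sup_q|X(r_q)|\le6/\sqrt y+1/y\le7/\sqrt y\le\epsilon/4.$$

Returns have variance at most $1$, so Step 2 gives $\mathbb E\|\hat x-(X(q_i))_i\|_2\le\epsilon/4$. The objective in Step 3, evaluated at $\mathbb P_\Delta$, thus has expectation at most $\epsilon/2$. A minimizer exists because the set of decision processes is compact. By the triangle inequality,
$$\mathbb E\sup_q\Big|\sum_\tau(\bar{\mathbb P}-\mathbb P_\Delta)(\tau)\,q(\tau)\Big|\le\epsilon.$$
This supremum equals $\max_\pi\mathtt D_{\mathtt{TV}}(\bar{\mathbb P}^\pi,\mathbb P^\pi_\Delta)$.

It remains to bound $k_0$. By Cauchy–Schwarz, the sum in (4) is at most $2^{-k_0}e^{2v\Lambda}$. So $k_0$ exists and is $O(v\Lambda+\log(\Lambda/\epsilon))$.

Now suppose $v\Lambda\le\Lambda^{-c}$ and $k_0\ge1$. Since $\sum_{j\ge1}1/\sqrt{j!}\le3$, minimality of $k_0$ gives $\Lambda^{ck_0/2}<3y$. Put $z=\Lambda^{ck_0/4}$, so that $k_0\log\Lambda\le4z/c$. Then $z^2<2400/\epsilon^2+12z/c$, which implies $z\le61/(c\epsilon)$. Thus $T_0$ and $1/\epsilon_0$ are polynomial, and Theorem 1(a) bounds the upstream cost. ∎

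## D Proofs for the Examples in Section 4.3

In both examples, each perturbed transition row differs from its mean by at most $2\sigma$ in $\ell_1$. Therefore
$$\sum_o\max_a\|\Delta_h(o,a)y\|_1\le2\sigma\sum_{o,s}\mathbb O_h(o\mid s)|y_s|=2\sigma\|y\|_1,$$
so $v=4\sigma^2H$ is valid. The perturbation is linear in $S$ centered coordinates in Example 1 and in $S^2|\mathcal A|$ in Example 2. This gives $p$.

Diversity is immediate at $h=0$, where $\bar\psi=\mu_0=\psi_0$. For $h\ge1$, fix $g\in\mathbb R^S$ and let ${\rm osc}(g)=\max g-\min g$. For a uniform state $u$, we have ${\rm Var}\,g(u)\ge{\rm osc}(g)^2/(2S)$.

Condition on the earlier perturbations. The random part of $g^\top\mu_h$ is $\sigma g(u_h)$ in Example 1. In Example 2 it is $\sigma\sum_{s,a}|\mathcal A|^{-1}\mu_{h-1}(s)\,g(u_h(s,a))$. Its conditional variance is thus at least $\lambda\,{\rm Var}\,g(u)$, with $\lambda=\sigma^2$ and $\lambda=\sigma^2/(S|\mathcal A|)$ respectively. Consequently,
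$$g^\top\Sigma_hg\ge(g^\top\mathbb E\mu_h)^2+\frac{\lambda}{2S}\,{\rm osc}(g)^2.$$
Both $\bar\psi$ and $\mathbb E\mu_h$ are probability vectors, so $|g^\top\bar\psi|\le|g^\top\mathbb E\mu_h|+{\rm osc}(g)$. By Cauchy–Schwarz,
$$(g^\top\bar\psi)^2\le(1+2S/\lambda)\,g^\top\Sigma_hg\le(3S/\lambda)\,g^\top\Sigma_hg.\qquad∎$$

## E Lower Bounds: Proof of Theorem 2

In both families, $o_h=0$ for $h<H$ and the reward is $o_H$. A policy is therefore a distribution over words $\mathbf a\in\{0,1\}^{H-1}$. Let $\mathbf a^\star$ be the key. The transition at step $H$ is irrelevant, and we take it to be the identity with drift.

We will see that the key beats every other word by at least $1/8$. If an algorithm solves the process, a word sampled from its output policy thus equals the key with probability at least $1/4$.

We use the following guessing argument. Suppose a secret is uniform among $M$ values, and there is a reference environment independent of it. Suppose each run marks at most $M'$ values, and the real and reference responses have the same conditional law until the secret is marked. Couple the two runs until that time. The real guess can then be correct only if the reference run marks or guesses the secret, which has probability at most $(M'+1)/M$. Solving the process therefore requires
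$$M'\ge M/4-1.\tag{9}$$

**The first family.** There are two states $+$ and $-$, and $2H-2$ neutral states. The initial state is $+$. At step $h<H$, action $a_h^\star$ keeps $+$ and $-$ in place, and the other action sends them to a fixed neutral state. Neutral states stay in place. The observation $o_H$ is $1$ in state $+$, is $0$ in state $-$, and is a fair bit otherwise. Add the drift of Example 1.

Let $z_0=1$. For $j\in[H-1]$, let $z_j=\pm1$ if $u_j=\pm$, and let $z_j=0$ otherwise. Let $b_j$ be the probability that the last drift among steps $1,\dots,H-1$ occurs at step $j$, with $j=0$ meaning no drift. Then $\sum_jb_j=1$ and $b_0=(1-\sigma)^{H-1}\ge3/4$. Conditioning on the last drift gives
$$\mathbb E[2o_H-1\mid\mathbf a,u]=\sum_{j=0}^{H-1}b_jz_j\,\mathbf 1\{a_i=a_i^\star\text{ for all }j<i<H\}.\tag{10}$$
In every task, and hence in the base, the key has value at least $3/4$ and every other word has value at most $5/8$.

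*Proof of (i).* Each $z_j$ with $j\ge1$ is nonzero independently with probability $1/H$. More than $\ell$ of them are nonzero with probability at most $1/(\ell+1)!\le2^{-\ell}$. So, with probability at least $1-\delta$, each of the $N$ tasks has at most $\ell$ such indices.

Fix the drift states of one such task. Cutting $[H-1]$ after each of these indices leaves an interval $I$ of length at least $(H-1)/(\ell+1)$. Reveal the key outside $I$.

If a word differs from the key on $I$, the terms of (10) with $j<\min I$ vanish. The other nonzero terms have $j\ge\max I$ and do not involve the key on $I$. Use these terms as the reference environment, and let each episode mark the restriction of its word to $I$. Then (9) applies with $M=2^{|I|}$. ∎

*Proof of (ii).* A single episode in a fresh task has the law of the base. Since $\mathbb Ez_j=0$ for $j\ge1$, every word other than the key gives a fair bit. Let each episode mark its word, and apply (9) with $M=2^{H-1}$. ∎

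**The second family.** States and actions lie in $\mathbb F_2$. The initial state is $1$, and $o_H=s_H$. A task draws independent uniform bits $\xi_h$ and $u_h$. At step $h<H$, the state moves to $u_h$ with probability $\sigma$, and otherwise to
$$s_h+\xi_h(a_h+a_h^\star).$$

The perturbation is linear in two centered bits and has norm at most $2$, so $p=2$ and $v=4H$ are valid. The argument of Appendix D, conditioning also on $\xi_h$, gives $\kappa^2=\sigma^2/6$. In the base, the key has value $(1+b_0)/2\ge7/8$, and every other word has value $1/2$.

*Proof of (iii).* After each episode, reveal the index $j$ of its last drift. This only helps the agent, and $j$ is independent of the task and the key. Put $u_0=1$ and $u'_j=u_j+\sum_{j<i<H}\xi_ia_i^\star$. Then
$$o_H=u'_j+\sum_{j<i<H}\xi_ia_i.$$
Each episode thus reveals one known linear form in the task's vector $(\xi,u')$. This vector is uniform on the affine hyperplane $u'_0+\xi\cdot\mathbf a^\star=1$. In the reference environment, let it be uniform on the whole space, independently across tasks.

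Mark a word $\mathbf a$ once the form $u_0'+\xi\cdot\mathbf a$ lies in the span of the forms queried in some single task, including the current query. Until the key is marked, there are two cases for each response. If its form lies in the span of that task's earlier forms, it is determined in the same way in both environments. Otherwise it is a fair bit in both.

A span of at most $K$ forms has at most $2^K$ elements, so $N$ tasks mark at most $N2^K$ words. By (9), $N2^K\ge2^{H-3}-1$. ∎
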